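# How Much Can Hyperparameter Ensembles Gain over Tuned Deep Ensembles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-deep ensembles average networks that differ in both initialization and hyperparameters, and they outperform deep ensembles in practice. We ask how large this advantage can be when the deep ensemble is perfectly tuned, and how it depends on the number of hyperparameters. We answer for linearized networks with layerwise $L_2$ penalties and Gaussian features, in the proportional limit. Let $M$ be the test error of the tuned deep ensemble, in units of the noise variance. With one penalty, the infimum of the error of a hyper-deep ensemble is exactly $M/(1+\frac12\log M)$, and we find the exact value for every ensemble size. If the layer kernels commute, it is $2\log M+O(1)$ with two penalties, and at most $4$ with three, however large $M$ is. If they do not commute, two penalties and two members can approach the noise floor.

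## 1 Introduction

A deep ensemble [2] averages networks trained from different seeds with the same hyperparameters. Wenzel et al. [1] showed that it pays to vary the hyperparameters too. Their *hyper-deep ensembles* are selected from a grid of seeds and hyperparameter vectors, whose entries include between two and eight $L_2$ penalties.

The baseline in such a comparison is tuned by a finite search, so part of the gain may just compensate for imperfect tuning. We study the part that no tuning can recover, with two goals.

First, for a single penalty, we want the exact limit on the gain. Second, we want to know whether splitting that penalty across layers changes the limit. Each new penalty also helps the baseline, which may tune it, so the answer is not obvious. It turns out that one, two and three penalties obey different laws (Table 1).

| Tuned deep ensemble | One penalty | Two penalties | Three penalties |
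|---|---|---|---|
| $M$ | $M/(1+\frac12\log M)$ | $2\log M+O(1)$ | $\le 4$ |
| $10^2$ | $30.3$ | $\le 10.3$ | $\le 4$ |
| $10^4$ | $1784$ | $\le 19.5$ | $\le 4$ |

*Table 1: Infimum of the test error of hyper-deep ensembles of any size, over problems with commuting layer kernels. The noise variance is 1.*

### 1.1 Related work

**Averaging versus selection.** The closest results concern nested least-squares models in fixed design [4, 5]. There, averaging can at most halve the excess risk of the best model, and this is sharp [6, Proposition 2]. Non-nested collections can gain an unbounded factor [6]. We treat test error in random design, where the baseline is tuned over a continuum of penalties. The factor one half reappears as the limit $M\to1$ of Theorem 3.1, but no constant bounds the gain for all $M$.

**High-dimensional ensembles.** Limiting risks are known for ridge regression with one or several penalties [7, 8], and for various ensembles of linear predictors [9–12]. In particular, [12] computes pairwise error covariances of ridge predictors by the replica method, and [13] derives them for nested least squares. Our Proposition 2.1 is a formula of this kind, and we prove it only for completeness. Our contribution is to solve the extremal problem over all spectra and targets, which these works do not consider.

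**Instance-wise comparisons.** Ridge regression, gradient descent and principal component regression are compared problem by problem in [14, 15]. The monotone filters of [15] include mixtures of ridge estimators with one penalty. Those comparisons hold up to constants at bounded signal-to-noise ratio, and do not cover several penalties.

### 1.2 Contributions

**(a) One hyperparameter.** We find the largest possible gain exactly, for every ensemble size and every value of the tuned risk.

**(b) Several hyperparameters.** For commuting layer kernels, we find the smallest possible excess risk up to universal constants, jointly in the tuned risk, the ensemble size and the number of penalties. We also show that without commutation the noise floor is the only limit.

## 2 Background

### 2.1 Linearized networks

We observe $n$ independent pairs $(z,y)$, where $z\sim\mathcal N(0,I_d)$ and $y=\langle\theta^\star,z\rangle+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,1)$. The *risk* of a predictor is its mean squared error on a new pair, so it is at least 1.

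A network with $m$ layers, linearized at its initialization [18], is modeled as
$$f(z)=\langle\xi,z\rangle+\sum_{j=1}^m\langle w_j,A_j^{1/2}z\rangle .$$
Here $A_j\succeq0$ is the kernel of layer $j$, $w_j$ is the displacement of its weights, and the *seed* $\xi$ gives the function at initialization. For $\lambda\in(0,\infty)^m$, training minimizes the mean squared training error plus $\sum_j\lambda_j\|w_j\|^2$.

A *problem* is a finite list of tuples $(\pi_i,a_i,\beta_i,v_i)$, with $\pi_i>0$, $a_i\in[0,\infty)^m$ and $\beta_i,v_i\ge0$. They have the following meaning.

- **(A1)** The coordinates form groups of sizes $\lceil\pi_in\rceil$. On group $i$, the deterministic target $\theta^\star$ has squared norm $\beta_i$. Seeds are independent of the data and have independent coordinates, distributed as $\mathcal N(0,v_i/\lceil\pi_in\rceil)$ on group $i$.
- **(A2)** Each $A_j$ is diagonal, with entries $a_{ij}$ on group $i$.

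Assumption (A2) says that the layer kernels share their eigenfunctions, as dot-product kernels on the sphere do. With $m=1$ and all $v_i=0$, the model is ordinary ridge regression with an arbitrary finitely supported spectrum. Problems and penalties stay fixed as $n\to\infty$.

### 2.2 Deep and hyper-deep ensembles

Fix $K\ge2$. A *deep ensemble* is the uniform average of $K$ models with a common $\lambda$ and independent seeds. A *hyper-deep ensemble* is any convex combination of at most $K$ models, with arbitrary penalties and with shared or independent seeds. All members are trained on the same data.

For $t,t'\in[0,\infty)^m$, define
$$s_i(t)=\frac{\langle a_i,t\rangle}{1+\langle a_i,t\rangle},\qquad r_i(t)=1-s_i(t),\qquad \mathrm{df}(t)=\sum_i\pi_is_i(t).$$
With $b_i=\beta_i+v_i/K$, let
$$\gamma(t,t')=\sum_i\pi_is_i(t)s_i(t'),\qquad N(t,t')=1+\sum_ib_ir_i(t)r_i(t'),\qquad \delta(t)=1-\gamma(t,t).$$

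Call $t\in(0,\infty)^m$ *feasible* if $\mathrm{df}(t)<1$. We index models by feasible $t$ through $\lambda_j=(1-\mathrm{df}(t))/t_j$. This is a bijection, because $g+\mathrm{df}(g/\lambda)=1$ has a unique root $g\in(0,1]$, and then $t=g/\lambda$ coordinatewise. For members $t^1,\dots,t^K$ with weights $\mu_k$, put
$$C(t,t')=\frac{N(t,t')}{1-\gamma(t,t')},\qquad Q=\sum_{k,l}\mu_k\mu_l\,C(t^k,t^l).$$

**Proposition 2.1.** *The risk of an ensemble converges in probability, uniformly in its weights. For a deep ensemble the limit is $C(t,t)$. For a hyper-deep ensemble it is at least $Q$, with equality if all $v_i=0$.*

The proof is in Appendix A. By uniformity, our lower bounds also cover ensembles chosen from a finite pool using the data, for example by the greedy rule [3] used in [1].

We can now state the question. For $M>1$, let $\Phi_m(M,K)$ be the infimum of the limiting risk of hyper-deep ensembles, over all problems on which *every* deep ensemble has limiting risk at least $M$. The condition on the problem reads
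$$N(t,t)\ge M\delta(t)\quad\text{for all feasible }t.\tag{1}$$

## 3 Ensembles over one hyperparameter

**Theorem 3.1.** *For all $M>1$ and $K\ge2$,*
$$\Phi_1(M,K)=\frac{M}{1+(K-1)\tanh\dfrac{\log M}{2(K-1)}}.$$
*In particular, $\inf_K\Phi_1(M,K)=M/(1+\frac12\log M)$.*

The proof is in Appendix B. It places each model at a point $u\in[0,\log M]$ so that $C\ge Me^{-|u-u'|}$. The errors of two members can thus decorrelate only at a fixed rate along an interval of length $\log M$.

We note three consequences.

- Since $\Phi_1(M,2)=(M+1)/2$, two members can halve the excess risk and can do no more.
- As $M\to1$, we have $\Phi_1(M,K)-1\sim(M-1)/2$ for every $K$. Near the noise floor, extra members do not raise the largest possible gain.
- Give each predictor a Gaussian predictive distribution with its best constant variance. The tuned deep ensemble then has excess negative log-likelihood $D=\frac12\log M$. Ensembling over one penalty removes at most $\frac12\log(1+D)$ of it, and this is sharp.

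## 4 Ensembles over several hyperparameters

### 4.1 Commuting layers

**Theorem 4.1.** *Let $M>1$ and $K\ge2$. With two penalties,*
$$\max\Big\{\frac{M-1}K,\ 2\log M-140\Big\}\le\Phi_2(M,K)-1\le\frac{M-1}K+2\log M.$$
*With $m\ge3$ penalties,*
$$\max\Big\{\frac{M-1}K,\ \frac{1-1/M}{48m}\Big\}\le\Phi_m(M,K)-1\le\frac{M-1}K+\frac{3(1-1/M)}{\lfloor m/3\rfloor}.$$
*The last lower bound also holds for $m=2$. Hence both upper bounds are tight up to universal constant factors.*

The proof is in Appendix C. The term $(M-1)/K$ is the excess risk of an average of $K$ predictors that each have risk $M$ and whose estimation errors are orthogonal. With three penalties, models trained on one dataset can come within an additive 3 of that ideal.

**Why three differs from two.** In our extremal problems, any layer can learn the signal. To do so, however, a model must spend almost all of its $n$ degrees of freedom on irrelevant features, so every single choice of penalties is poor.

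What a model can choose is how to divide this budget among the layers, which is a point of the $(m-1)$-simplex. For two members, $C$ is roughly the reciprocal of the distance between their points. The mean reciprocal distance diverges logarithmically on a segment and is finite on a triangle. The lower bound for $m=2$ shows that no other problem avoids this divergence.

### 4.2 Non-commuting layers

Under (A2) we have $C\ge1$, so estimation errors are never negatively correlated. Without (A2), biases can cancel.

**Proposition 4.2.** *Allow three extra coordinates on which the $A_j$ are arbitrary positive semidefinite blocks. Then, for all $m\ge2$, $K\ge2$ and $M>1$, the infimum defining $\Phi_m(M,K)$ becomes 1.*

The proof is in Appendix D.

## 5 Discussion

**Towards typical problems.** Our lower bounds hold for every problem satisfying (A1) and (A2). The matching examples have exponentially spread spectra and use penalties over many orders of magnitude. We do not claim that they are typical, or that random search with greedy selection finds the best ensemble.

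**Other kinds of diversity.** The exact value of $\Phi_m$ for $m\ge2$ remains open. So do the corresponding laws for dropout and label smoothing, for classification, and for networks that learn their features.

# Supplementary Material

## A The limiting risk

**Notation.** Let $X$ be the $n\times d$ design matrix divided by $\sqrt n$, and let $\varepsilon$ be the noise vector. Put
$$D=\sum_jA_j/\lambda_j,\qquad G=(I+XDX^\top)^{-1},\qquad H=DX^\top G,\qquad R=I-HX.$$
The coefficient error of the trained model is $\mathcal E=R(\xi-\theta^\star)+H\varepsilon/\sqrt n$, and an ensemble has risk $1+\|\sum_k\mu_k\mathcal E_k\|^2$. Primes refer to a second model, and we abbreviate $\gamma=\gamma(t,t')$.

**Lemma A.1.** *In probability,*
$$1+\langle\mathcal E,\mathcal E'\rangle\to\frac{1+\sum_i(\beta_i+v_i\mathbf 1\{\text{same seed}\})\,r_i(t)r_i(t')}{1-\gamma}.$$

*Proof.* Consider $\langle\mathcal E,\mathcal E'\rangle$ and the normalized traces $\frac1n\operatorname{tr}$ of $G$, $GG'$ and $H^\top H'$. They are functions of independent Gaussian variables of variance $O(1/n)$. Their gradients have norm bounded by a polynomial in $\|X\|_{\rm op}$, $\|\varepsilon\|/\sqrt n$, $\|\xi\|$ and $\|\xi'\|$, all of which have bounded moments. By the Gaussian Poincaré inequality, their variances are $O(1/n)$. It remains to compute means. Write $g_n,h_n,V_n$ for the means of the three normalized traces.

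Let $x$ be column $q$ of $X$, and let $d_q=D_{qq}$. A subscript "$-$" means that this column is set to zero. Then
$$Gx=\frac{G_-x}{1+d_q\,x^\top G_-x}.$$
The three matrices above have bounded norm, and removing a column changes them by bounded rank. Their normalized traces therefore change by $O(1/n)$. Since $x\sim\mathcal N(0,I/n)$ is independent of the other columns, the forms $x^\top G_-x$, $x^\top G_-G'_-x$ and $x^\top H_-^\top H'_-x$ are within $O(n^{-1/2})$ of $g_n$, $h_n$ and $V_n$ in $L^2$, uniformly in $q$. We use this four times.

1. The trace of $G(I+XDX^\top)=I$ gives $g_n+\mathrm{df}(g_n/\lambda)\to1$. Hence $g_n\to g=1-\mathrm{df}(t)$, and $d_qg=\langle a_i,t\rangle$ for $q$ in group $i$.

2. The trace of $G(I+XDX^\top)G'=G'$ gives
$$g'=\frac{h_n}g\Big(g+\sum_i\pi_is_i(t)r_i(t')\Big)+o(1)=\frac{h_n}g(1-\gamma)+o(1).$$

3. Consequently,
$$V_n=\frac1n\sum_qd_qd_q'\,\mathbb E[x^\top GG'x]=\frac{\gamma h_n}{gg'}+o(1)\to V:=\frac\gamma{1-\gamma}.$$

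4. We have $Re_q=(e_q-H_-x)/(1+d_qx^\top G_-x)$, and coordinate $q$ of $H_-x$ is zero. Thus $\mathbb E\langle Re_q,R'e_q\rangle\to r_i(t)r_i(t')(1+V)$, uniformly over $q$ in group $i$.

Changing the sign of a column of $X$ conjugates $R$ and $R'$ by the same sign matrix, so $\mathbb E[R^\top R']$ is diagonal. The noise contributes $V_n$, and the mixed terms have mean zero. Since $1+V=1/(1-\gamma)$, the lemma follows. ∎

**Proof of Proposition 2.1.** Lemma A.1 gives convergence of the finitely many coefficients of the risk as a quadratic form in $\mu$. It also gives the two claimed equalities.

For the inequality, the kernel $r_i(t)r_i(t')\sum_{l\ge0}\gamma(t,t')^l$ is positive semidefinite. On the members, it is therefore the Gram matrix of some vectors $\psi_k$. The coefficient of $v_i$ in the limiting risk is
$$\sum_{\text{seeds }\sigma}\Big\|\sum_{k\text{ with seed }\sigma}\mu_k\psi_k\Big\|^2\ge\frac1K\Big\|\sum_k\mu_k\psi_k\Big\|^2,$$
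because there are at most $K$ seeds. The right side is the coefficient of $v_i$ in $Q$. ∎

## B Further details about one hyperparameter

### B.1 Preliminary lemmas

The first lemma is the known formula for the magnitude of a finite subset of the line [16].

**Lemma B.1.** *Let $u_1\le\dots\le u_K$, $h_k=u_{k+1}-u_k$ and $E_{kl}=e^{-|u_k-u_l|}$. The minimum of $\mu^\top E\mu$ over probability vectors is $\big(1+\sum_{k=1}^{K-1}\tanh(h_k/2)\big)^{-1}$.*

*Proof.* Set $h_0=h_K=\infty$ and $w_k=\frac12[\tanh(h_{k-1}/2)+\tanh(h_k/2)]$. For $1\le l<K$ we have $\tanh(h_l/2)(E_{kl}+E_{k,l+1})=|E_{kl}-E_{k,l+1}|$. Hence
$$(Ew)_k=\tfrac12\Big(E_{k1}+E_{kK}+\sum_{l<K}|E_{kl}-E_{k,l+1}|\Big)=1.$$
As $E\succeq0$, Cauchy–Schwarz gives $1=(\mu^\top Ew)^2\le(\mu^\top E\mu)\sum_kw_k$, with equality for $\mu\propto w$. ∎

The second lemma says that a geometric spectrum makes ridge regression act like a threshold.

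**Lemma B.2.** *For an integer $J\ge1$ and $t>0$, let $x$ be $J^{-1}\log_2t$ clipped to $[0,1]$, and let $\sigma_\ell=2^{-\ell}t/(1+2^{-\ell}t)$. Define $x',\sigma'_\ell$ likewise from $t'$. The averages over $1\le\ell\le J$ of*
$$\sigma_\ell,\qquad\sigma_\ell\sigma_\ell',\qquad(1-\sigma_\ell)(1-\sigma_\ell')$$
*are $x$, $\min(x,x')$ and $1-\max(x,x')$, up to $O(1/J)$ uniformly in $t,t'$.*

*Proof.* We have $\sum_\ell|\sigma_\ell-\mathbf 1\{2^\ell\le t\}|\le\sum_\ell\min(2^{-\ell}t,2^\ell/t)\le4$, and exactly $\lfloor Jx\rfloor$ of the indicators equal 1. ∎

### B.2 Proof of Theorem 3.1

**Lower bound.** Put $u(t)=\log\max\{1,M\delta(t)\}\in[0,\log M]$, which is nonincreasing in $t$. Let $t\le t'$ be feasible. Monotonicity of $r_i$ and $s_i$, together with (1), gives
$$N(t,t')\ge N(t',t')\ge e^{u(t')},\qquad 1-\gamma(t,t')\le\delta(t)\le e^{u(t)}/M.$$
So $C(t,t')\ge Me^{-|u(t)-u(t')|}$. Apply Lemma B.1. The gaps sum to at most $\log M$, and $\tanh$ is increasing and concave on $[0,\infty)$, which gives the bound.

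**Upper bound.** Fix $M'>M$ and let $c=1-1/M'$. Take $J$ groups with
$$a_\ell=2^{-\ell},\qquad\pi_\ell=c/J,\qquad\beta_\ell=M'c/J,\qquad v_\ell=0.$$
Every $t>0$ is feasible. By Lemma B.2, uniformly as $J\to\infty$,
$$C(t,t')\to M'\,\frac{1-c\max(x,x')}{1-c\min(x,x')}=M'e^{-|u-u'|},$$
where now $u=-\log(1-cx)$ ranges over $[0,\log M']$. In particular, (1) holds for large $J$. Choose $K$ members with equally spaced $u$, endpoints included, and use the optimal weights of Lemma B.1. Let $J\to\infty$ and then $M'\downarrow M$. ∎

## C Further details about several hyperparameters

Throughout, $|x|$ is the sum of the coordinates of $x$, and $\vee,\wedge$ act coordinatewise.

### C.1 Direct consequences

Since $C\ge1$ everywhere and $C(t,t)\ge M$, we have
$$Q-1\ge(M-1)\sum_k\mu_k^2\ge(M-1)/K.\tag2$$
For $0<\alpha\le1$ we have $s_i(\alpha t)=\alpha s_i/(r_i+\alpha s_i)$ and $(r_i+\alpha s_i)(\alpha r_i+s_i)\ge\alpha$, where $r_i,s_i$ are evaluated at $t$. Thus $s_i(\alpha t)\le\alpha s_i+(1-\alpha)s_i^2$, and
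$$\mathrm{df}(\alpha t)\le\alpha\,\mathrm{df}(t)+(1-\alpha)\gamma(t,t),\qquad r_i(\alpha t)\le r_i(t)/\alpha.\tag3$$

### C.2 Preliminary lemmas

**Lemma C.1.** *Let $m=2$ and assume (1). For feasible $t,t'$, put $p(t)=\mathrm{df}((t_1,0))\in[0,1)$ and $\Delta=|p(t)-p(t')|$. Let $\delta_{\min}\le\delta_{\max}$ be the two values $\delta(t),\delta(t')$. Then*
$$1-\gamma(t,t')\le\delta_{\max}+\Delta.$$
*If $\delta_{\min}\ge3\Delta$, then also $N(t,t')\ge M(\delta_{\min}-2\Delta)/4$.*

*Proof.* By symmetry assume $t_2\le t_2'$, and let $t^+=t\vee t'$. Concavity of $x/(1+x)$ gives
$$0\le s_i(t^+)-s_i(t')\le s_i((t_1^+,0))-s_i((t_1',0)).$$
Hence $\sum_i\pi_i[s_i(t^+)-s_i(t')]\le\Delta$. Since $s_i(t)\le s_i(t^+)\le1$, it follows that
$$\gamma(t,t)-\gamma(t,t')\le\Delta,\qquad\mathrm{df}(t^+)<1+\Delta,\qquad\delta(t^+)\ge\delta(t')-2\Delta.$$
The first inequality proves the first claim. If $\delta_{\min}\ge3\Delta$, the other two and (3) show that $t^+/2$ is feasible. By (3) and (1),
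$$N(t,t')\ge N(t^+,t^+)\ge\tfrac14N(t^+/2,t^+/2)\ge\tfrac M4\delta(t^+/2)\ge\tfrac M4\delta(t^+).\qquad∎$$

The next lemma replaces an ensemble by a single vector of hyperparameters. Its first step is a matrix scaling [17].

**Lemma C.2.** *Let $\bar r_i=\sum_k\mu_kr_i(t^k)$ and $\bar s_i=1-\bar r_i$. There is a distribution on the members such that two independent draws $T,T'$ satisfy, for all $i$,*
$$\mathbb E\,r_i(T+T')^2\le4\bar r_i^2,\qquad\mathbb E\,s_i(T+T')^2\le8(m+1)\bar s_i^2.$$

*Proof.* Write $\mathbb E_\mu$ for the weighted average over members. The function
$$y\mapsto\mathbb E_\mu\log\Big(1+\sum_je^{y_j}t_j\Big)-\frac1{2m}\sum_jy_j$$
differs by a bounded amount from $\max(0,y_1,\dots,y_m)-\frac1{2m}\sum_jy_j$. It therefore tends to infinity with $\|y\|$ and has a minimizer. At that point put $c_j=e^{y_j}$ and $\omega(t)=1/(1+\langle c,t\rangle)$. Stationarity gives $\mathbb E_\mu[c_jt_j\omega]=1/(2m)$ for each $j$, so $\mathbb E_\mu\omega=1/2$. Draw $T,T'$ from $2\omega\mu$, which is at most $2\mu$.

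The first claim follows from $r_i(T+T')^2\le r_i(T)r_i(T')$.

For the second, let $j$ maximize $a_{ij}/c_j$, and put $\alpha=\min(1,a_{ij}/c_j)$. For all $t$,
$$\omega(t)s_i(t)\le\alpha,\qquad s_i(t)\ge\frac{\alpha c_jt_j}{1+\alpha c_jt_j}\ge\alpha c_jt_j\,\omega(t).$$
Averaging the second inequality gives $\alpha\le2m\bar s_i$. The first then gives $\mathbb E s_i(T)^2=2\mathbb E_\mu[\omega s_i^2]\le4m\bar s_i^2$. Also $\mathbb Es_i(T)\le2\bar s_i$. Now square $s_i(T+T')\le s_i(T)+s_i(T')$ and take expectations. ∎

### C.3 Lower bounds in Theorem 4.1

In view of (2), two bounds remain.

**Any $m\ge2$.** Since $C-1\ge N-1+\gamma$, we have $Q-1\ge\sum_ib_i\bar r_i^2+\sum_i\pi_i\bar s_i^2$. By Lemma C.2, some sum $\tilde t$ of two members satisfies
$$\zeta:=16\sum_ib_ir_i(\tilde t)^2+\gamma(\tilde t,\tilde t)\le32m(Q-1).$$
If $\zeta>2/3$, then $Q-1>1/(48m)$. Otherwise $\hat t=\tilde t/4$ is feasible, by (3) and $\mathrm{df}(\tilde t)<2$. Then (1) and (3) give
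$$1-\frac1M\le1-\frac{\delta(\hat t)}{N(\hat t,\hat t)}\le N(\hat t,\hat t)-1+\gamma(\hat t,\hat t)\le\zeta.$$
In both cases $Q-1\ge(1-1/M)/(48m)$.

**The case $m=2$.** Let $t,t'$ be independent draws from $\mu$, and split $Q=Q_1+Q_2$ with
$$Q_1=\mathbb E\frac1{1-\gamma(t,t')},\qquad Q_2=\mathbb E\frac{N(t,t')-1}{1-\gamma(t,t')}.$$
We show that $Q_1$ is large when the members have small $\delta$, and that $Q_2$ is large otherwise.

Put $\phi_h(t)=\big(h/(h+\delta(t))\big)^3$. By Lemma C.1,
$$\frac1{1-\gamma(t,t')}\ge\frac1{\delta_{\max}+\Delta}=\int_0^\infty\frac{2(h-\Delta)_+}{(h+\delta_{\max})^3}\,dh\ge\int_{1/M}^1\frac{2(h-\Delta)_+}{h^3}\,\phi_h(t)\phi_h(t')\,dh.$$
The number $(h-\Delta)_+$ is the length of the set of $z$ for which $[z,z+h]$ contains both $p(t)$ and $p(t')$. So Cauchy–Schwarz gives
$$\mathbb E[(h-\Delta)_+\phi_h(t)\phi_h(t')]=\int_{-h}^1\big(\mathbb E[\phi_h\mathbf 1\{z\le p\le z+h\}]\big)^2dz\ge\frac{h^2(\mathbb E\phi_h)^2}{1+h}.$$
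For $x\in[0,1]$ we have $x^2/(1+h)\ge1-h-2(1-x)$. Also $1-\phi_h\le3\delta/(h+\delta)$. Therefore
$$Q_1\ge\int_{1/M}^1\frac2h\Big(1-h-6\,\mathbb E\frac\delta{h+\delta}\Big)dh\ge2\log M-2-12\,\mathbb E\log(1+M\delta).\tag4$$

For $l\ge1$, put $\epsilon_l=2^{l+12}/M$, and let $\nu_l$ be the total weight of the members with $\delta\in[\epsilon_l,2\epsilon_l)$. If $\nu_l>0$, then $\epsilon_l\le1$. These members can then be divided into at most $5/\epsilon_l$ cells, in each of which $p$ varies by at most $\epsilon_l/4$.

For two members of one cell, Lemma C.1 gives $1-\gamma\le3\epsilon_l$ and $N\ge2^{l+9}$, so $N-1\ge2^{l+8}$. Keep only such pairs and apply Cauchy–Schwarz to the cell weights:
$$Q_2\ge\sum_l\frac{2^{l+8}}{3\epsilon_l}\cdot\frac{\epsilon_l\nu_l^2}5\ge\sum_l2^{l+4}\nu_l^2.$$
Finally, $\mathbb E\log(1+M\delta)\le10+\sum_ll\nu_l$. Combining this with (4) and $\sum_ll^22^{-l}=6$,
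$$Q\ge2\log M-122+\sum_l\big(2^{l+4}\nu_l^2-12l\nu_l\big)\ge2\log M-122-\sum_l\frac{36l^2}{2^{l+4}}\ge2\log M-136.\qquad∎$$

### C.4 Upper bounds in Theorem 4.1

**The problem.** Fix $1-1/M<c_0<c<1$. Choose a finite set $\mathcal S\subset\{\tau\ge0:|\tau|<c\}$ such that every $x\ge0$ with $|x|\le c_0$ satisfies $x\le\tau$ for some $\tau\in\mathcal S$. Rounding up to a fine grid gives such a set. We use two kinds of groups, all with $\pi=1/J$ and $v=0$.

- For $j\le m$ and $\ell\le J$, there is an irrelevant group with $a=2^{-\ell}e_j$ and $\beta=0$.
- For $\tau\in\mathcal S$, there is a signal group with $a=(2^{-J\tau_j})_{j\le m}$ and $\beta=(m+1)^2M$.

Associate $x\in[0,1]^m$ to $t$ coordinatewise, as in Lemma B.2. Since $\mathcal S$ is fixed, we have, uniformly in $t,t'$,
$$\mathrm{df}(t)=|x|+O(1/J),\qquad\gamma(t,t')=|x\wedge x'|+O(1/J).$$

**Every deep ensemble has risk at least $M$.** Let $t$ be feasible. If $|x|>c_0$ and $J$ is large, then $\delta(t)\le1/M$. If $|x|\le c_0$, take $\tau\in\mathcal S$ with $x\le\tau$. Then $t_j\le2^{J\tau_j}$ for all $j$, so the group of $\tau$ has $r\ge1/(m+1)$, and $N(t,t)\ge M$. In both cases (1) holds.

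**The ensemble.** Take members $t_j=2^{Jx_j}$ with $x\ge0$ and $|x|=c$. They are feasible for large $J$. For each $\tau\in\mathcal S$, some coordinate has $x_j>\tau_j$, so $r\to0$ on every signal group. Hence
$$C(t,t')\to\frac1{1-|x\wedge x'|}\qquad(J\to\infty).$$
As in Maurey's sampling argument, give equal weights to $K$ members $x=cU$, with independent copies of a random probability vector $U$. Put $W=|U\wedge U'|$. For some outcome of the draws,
$$\lim_{J\to\infty}Q-1\le\frac1K\,\frac c{1-c}+\mathbb E\frac{cW}{1-cW}.\tag5$$

If $U$ is uniform on the simplex with $q$ vertices, then $W\sim\mathrm{Beta}(q,q-1)$. To see this, condition on the set $S$ of coordinates where $U>U'$. The triple $(U\wedge U',(U-U')_+,(U'-U)_+)$ is then uniform on a polytope. Its slice at $W=w$ is a product of three simplices, with volume proportional to $w^{q-1}(1-w)^{\#S-1}(1-w)^{q-\#S-1}$.

For $m=2$, take $q=2$. Then $W$ has density $2w$, and the last term of (5) equals
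$$\sum_{l\ge1}\frac{2c^l}{l+2}\le2\log\frac1{1-c}.$$

For $m\ge3$, pick one of $\lfloor m/3\rfloor$ disjoint triples of layers uniformly, and take $U$ uniform on its simplex. Then $W=0$ unless both draws use the same triple, in which case $W$ has density $12w^2(1-w)$. The last term of (5) is at most
$$c\,\mathbb E\frac W{1-W}=\frac{3c}{\lfloor m/3\rfloor}.$$
Letting $c\downarrow1-1/M$ proves both upper bounds. ∎

## D Further details about non-commuting layers

We prove Proposition 4.2. It suffices to treat $m=2$, since further layers can have zero kernels.

**The problem.** Take one ordinary group with $\pi=1$, $a=(\eta,\eta)$ and $\beta=v=0$. Every $t\in(0,\infty)^2$ is feasible, and $s(t)=\eta|t|/(1+\eta|t|)$. On the three extra coordinates, let the seed be zero, the target be $\theta_0=\kappa Le_1$ with $L\ge1$, and the kernels be
$$B_j=p_jp_j^\top+e_{j+1}e_{j+1}^\top,\qquad p_1=(L,2,1),\quad p_2=(L,-1,-2).$$
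Put $u(t)=(I+t_1B_1+t_2B_2)^{-1}Le_1$.

**Its limiting risk.** Let $X_0$ be the three extra columns, let "$-$" denote their removal, and put $D_0=\sum_jB_j/\lambda_j$. By the Woodbury identity, $R\theta^\star$ equals
$$w=(I+D_0X_0^\top G_-X_0)^{-1}\theta_0$$
on the extra coordinates, and $-H_-X_0w$ elsewhere. As in Appendix A, $X_0^\top G_-X_0\to gI$ and $X_0^\top H_-^\top H'_-X_0\to VI$ in probability. In particular, $w\to\kappa u(t)$. The noise term still tends to $V$, and the mixed terms are centered with conditional variance $O_P(1/n)$. Hence
$$1+\langle\mathcal E,\mathcal E'\rangle\to\frac{1+\kappa^2\langle u(t),u(t')\rangle}{1-s(t)s(t')}.$$

**Every deep ensemble has risk at least $M$.** With $\alpha_j=t_j\langle p_j,u\rangle$, the equations defining $u=u(t)$ are
$$\frac{u_1}L+\alpha_1+\alpha_2=1,\qquad(1+t_1)u_2=\alpha_2-2\alpha_1,\qquad(1+t_2)u_3=2\alpha_2-\alpha_1.$$
They imply $u_1/L-(1+t_1)u_2+(1+t_2)u_3=1$, so $\|u(t)\|^2\ge1/(3(1+|t|)^2)$.

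Given $\eta$, choose $T$ such that $1-s(t)^2\le1/M$ whenever $|t|\ge T$, and put $\kappa^2=3M(1+T)^2$. Every deep ensemble then has limiting risk at least $M$, for every $L\ge1$.

**Two members cancel.** Put $\alpha=L^2/(L^2+4)$. The same equations give
$$u((1,0))=\alpha\,(4/L,-1,-1),\qquad u((0,1))=\alpha\,(4/L,1,1).$$
Average the two members $t=(1-\epsilon,\epsilon)$ and $t=(\epsilon,1-\epsilon)$. As $\epsilon\to0$ and then $L\to\infty$, their limiting risk tends to $1/\big(1-\eta^2/(1+\eta)^2\big)$. This tends to 1 as $\eta\to0$. ∎
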